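# DETERMINISTIC PILOT SEQUENCES FOR ASYMPTOTICALLY MINIMAX ESTIMATION OF COMPRESSIBLE CHANNELS IN OFDM SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies pilot-assisted estimation of a length-$L$ channel in a single-antenna OFDM system with Gaussian noise, when the $j$-th largest tap has magnitude at most $Bj^{-\alpha-1/2}$. Let $S_0=(B^2\,\mathsf{SNR})^{1/(2\alpha+1)}$ be the effective sparsity. Fix $\alpha>0$ and $\delta\in(0,1/2)$, and suppose that $L$ is sufficiently large and $L^{\delta}\le S_0\le L^{1-\delta}$. We give a deterministic polynomial-time selection of at most $L^{\delta}\max\{S_0,\,S_0^{2\alpha}L^{1-2\alpha}\}$ pilot tones, of unequal power, and an estimator based on convex programming. With high probability its squared error is at most $1+\delta$ times

$$\Big(1+\frac1{2\alpha}\Big)B^{\frac{2}{2\alpha+1}}\Big(\frac{\log(L/S_0)}{\mathsf{SNR}}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

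In the same regime, no scheme with the same training energy can guarantee less than $1-\delta$ times this error, even if it uses every subcarrier. The number of tones is optimal up to a factor $L^{2\delta}$. Deterministic pilots therefore attain the exact minimax constant and the optimal pilot exponent simultaneously.

*Index Terms*— Channel estimation, compressed sensing, deterministic pilots, minimax constant, condensers, OFDM systems

## 1. INTRODUCTION

A training scheme for a wireless link is judged by the accuracy of the channel estimate it delivers and by the number of subcarriers it withholds from data. For an *orthogonal frequency-division multiplexing* (OFDM) system with a channel of length $L$, the classical design uses $L$ equally spaced pilot tones and has squared error $L/\mathsf{SNR}$ [2]. When the channel is compressible, randomly placed pilots and sparse recovery reduce both figures [3].

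Applebaum, Bajwa, Calderbank, Haupt and Nowak [1] showed that the pilots can be placed *deterministically*, at the values of a polynomial modulo a prime. Their main result [1, Th. 5.2] bounds the squared error of the Dantzig selector [4] by a constant multiple of

$$B^{\frac2{2\alpha+1}}\,\mathsf{SNR}^{-\frac{2\alpha}{2\alpha+1}}\log L .$$

The proof obtains the restricted isometry property (RIP) of order $S$ from a coherence bound, and the required number of tones is a power of $S$ greater than two. Two questions remain: (i) how few deterministic tones suffice? and (ii) how much accuracy is lost by using so few?

We answer both questions for large $L$, when the effective sparsity $S_0$ lies between $L^\delta$ and $L^{1-\delta}$. Up to arbitrarily small powers of $L$, the necessary and sufficient number of tones is $S_0$ for $\alpha\ge1/2$ and $S_0^{2\alpha}L^{1-2\alpha}$ for $\alpha<1/2$. To first order, no accuracy is lost. The worst-case error matches that of the best scheme with unrestricted pilots, *including the leading constant*. The number of subcarriers need not be prime.

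Earlier work treats the two questions separately. On the number of measurements, deterministic Fourier designs based on coherence [5, 6] need on the order of $S^2$ rows. Bourgain et al. [7] passed this barrier with chirp matrices. Kümmerle and Mixon [8] recently constructed RIP matrices with $S^{3/2+o(1)}$ rows. Neither construction consists of rows of a cyclic discrete Fourier transform (DFT). Explicit designs with nearly linearly many rows and $\ell_1$ error guarantees are known for the Walsh–Hadamard transform [9] and for expander matrices [10].

On accuracy, the exact minimax constant for compressible vectors is known when every coordinate is observed directly [11, 12]. With fewer measurements than unknowns, exact constants are known for *random Gaussian* designs [13, 14], and [15] gives related formulas for $\ell_1$-penalized least squares. To our knowledge, no earlier deterministic design attains the minimax constant with a nearly optimal number of rows.

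Our method draws on several existing ideas. Sampling a transform along the row spaces of a linear condenser is due to Cheraghchi and Indyk [9], and we carry it over to the cyclic DFT by a digit expansion. Hashing at several scales, with a second measurement inside each bucket, appears in [16, 17]. The estimator combines a variant of the Dantzig selector, a debiasing step in the manner of [18], and sorted-$\ell_1$ (SLOPE) thresholding [13, 19].

We do not establish the RIP. Instead, nearly all of the training energy goes to a very small number of pilot blocks. For almost every tap, almost all of these blocks are nearly free of interference. A trimmed mean over the blocks then behaves almost like a direct observation of the tap.

## 2. SYSTEM MODEL

We adopt the discrete model of [1]. The channel is $h\in\mathbb C^L$, and the number of subcarriers is any integer $N\ge L$. Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. A training scheme consists of pilot tones $\mathcal P\subset\mathbb Z_N$ and training data $d_{tr}\in\mathbb C^{\mathcal P}$ with $\|d_{tr}\|_2^2=\mathcal E_{tr}$. The receiver observes

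$$y_f=d_{tr}(f)\sum_{\ell=0}^{L-1}h_\ell\,\chi(-f\ell/N)+w_f,\qquad f\in\mathcal P, \tag{1}$$

where the $w_f$ are independent circular complex Gaussians of known variance $\sigma^2$. Put $\mathsf{SNR}=\mathcal E_{tr}/\sigma^2$ and $\nu=\mathsf{SNR}^{-1/2}$. After division by $\mathcal E_{tr}^{1/2}$, the observation is $\Psi h$ plus white noise of variance $\nu^2$, where $\Psi$ has unit-norm columns.

For a vector $v$, let $|v|_{(j)}$ be the $j$-th largest modulus of its entries, and let $v_{[s]}$ be a best $s$-term approximation. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. For $\alpha,B>0$, the class of compressible channels is

$$\mathcal H(\alpha,B)=\{h\in\mathbb C^L:\ |h|_{(j)}\le Bj^{-\alpha-1/2}\text{ for all }j\}.$$

Our results involve three quantities attached to this class:

$$S_0=(B^2\,\mathsf{SNR})^{\frac1{2\alpha+1}},\qquad M_0=S_0\,(L/S_0)^{(1-2\alpha)_+},$$

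$$R_0=\Big(1+\frac1{2\alpha}\Big)B^{\frac{2}{2\alpha+1}}\Big(\frac{\log(L/S_0)}{\mathsf{SNR}}\Big)^{\frac{2\alpha}{2\alpha+1}}. \tag{2}$$

## 3. SPARSE RECOVERY BACKGROUND

We use two tools. The first is a standard property of proximal denoising (cf. [20]). Subgradients are taken with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Lemma 3.1** (Proximal Denoising). *Let $J$ be a norm on $\mathbb C^L$, and let $\widehat h$ minimize $\frac12\|z-v\|_2^2+J(v)$. For all $h,v^0\in\mathbb C^L$ and $\gamma\in\partial J(v^0)$,*

$$\|\widehat h-h\|_2^2\le\|v^0-h\|_2^2+\|z-h-\gamma\|_2^2 .$$

*Proof.* Since $z-\widehat h\in\partial J(\widehat h)$, monotonicity of $\partial J$ gives

$$2\operatorname{Re}\langle\widehat h-h,\widehat h-v^0\rangle\le2\operatorname{Re}\langle z-h-\gamma,\widehat h-v^0\rangle .$$

The left side equals $\|\widehat h-h\|_2^2+\|\widehat h-v^0\|_2^2-\|v^0-h\|_2^2$. The right side is at most $\|z-h-\gamma\|_2^2+\|\widehat h-v^0\|_2^2$. ∎

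The second tool is a short list of linear hash functions.

**Definition 3.2** (Condenser). *Linear maps $\Pi_1,\dots,\Pi_D:\mathbb F_p^n\to\mathbb F_p^{n'}$ form a $(K,\theta)$-condenser if the following holds for every real $k\in[0,K]$. Whenever $W_1,\dots,W_D\subset\mathbb F_p^{n'}$ each have at most $k$ elements, at most $p^{4\theta n}k$ vectors $x$ satisfy $\Pi_ix\in W_i$ for more than $\theta D$ indices $i$.*

**Lemma 3.3.** *For every $\theta\in(0,1/8]$ there are a prime $p$ with $4+\log p\le p^\theta$ and integers $r,C$ with the following property. For every sufficiently large multiple $n$ of $2^r$ and every $K\in[1,p^n]$, a $(K,\theta)$-condenser with*

$$D\le(\log n)^C,\qquad p^{n'}\le Kp^{8\theta n}$$

*can be constructed deterministically in time polynomial in $p^n$.*

The construction follows a known pattern. Li and Zhong [21] built linear somewhere condensers over $\mathbb F_2$ from dimension expanders, and Li [22] combines such condensers with the curve merger of [24, 25]. We need large characteristic and an output size close to $K$, so the appendix gives a complete proof.

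## 4. DETERMINISTIC PILOT SEQUENCE AND TRAINING DATA SELECTION

Fix $\delta\in(0,1/2)$ and put $\theta=\delta^3/1000$. Take $p$ and $r$ from Lemma 3.3, and let $n$ be the least multiple of $2^r$ with $p^n\ge2L$. Put $N_0=\lfloor N/L\rfloor$. For a prime $Q$ and a vector $a=(a_0,a_1,\dots)$ over $\mathbb F_Q$, write

$$\mathrm{val}_Q(a)=\sum_i a_iQ^i,\qquad a_i\in\{0,\dots,Q-1\}.$$

The pilots are organized into *blocks*, which are multisets of tones. For $1\le K\le L$ and $1/L\le\mu\le1$, we define a family $\mathcal F(K,\mu)$ of blocks as follows. Let $Q$ be the least prime with $Q\ge L^\theta p^{5\theta n}/\mu$, and let $n_0=\lceil1/\theta\rceil+1$. Form the multiset of offsets

$$\mathcal X=\big\{N_0\,\mathrm{val}_Q(v,v\zeta,\dots,v\zeta^{n_0-1}):\ v,\zeta\in\mathbb F_Q\big\}.$$

This adapts the powering construction of small-bias sets [27]. With $\Pi_1,\dots,\Pi_D$ the $(K,\theta)$-condenser of Lemma 3.3, the blocks of $\mathcal F(K,\mu)$ are

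$$\mathcal B_i=\big\{N_0\,\mathrm{val}_p(\Pi_i^Tv)+f \bmod N:\ v\in\mathbb F_p^{n'},\ f\in\mathcal X\big\},\qquad 1\le i\le D. \tag{3}$$

The selection procedure has two parameters: a sparsity budget $S\in[1,L^{1-\delta}]$ and a tail allowance $\rho\in[1,\sqrt L]$.

---

**Procedure 1: Deterministic Pilot/Training Data Selection**

1. Form the *principal* family $\mathcal F\big(S,\ 1/(\rho\log^7L)\big)$.
2. Put $M=\rho^2S\log^6L$. For each $K\in\{1,2,4,\dots\}$ with $K\le\min\{M,L\}$, form the *auxiliary* family $\mathcal F(K,\sqrt{K/M})$.
3. Let $\mathcal P$ be the set of tones occurring in these families.
4. Give weight $1-\theta$ to the principal family, and divide weight $\theta$ equally among the auxiliary families.
5. Divide each family's weight equally among its blocks, and each block's weight equally among its elements, counted with multiplicity.
6. Set $d_{tr}(f)=\sqrt{\omega(f)\mathcal E_{tr}}$, where $\omega(f)$ is the total weight received by $f$.

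---

The weights sum to one, so the training energy is $\mathcal E_{tr}$. For large $L$, all values of $\mu$ used here lie in $[1/L,1]$. For fixed $\delta$, the procedure runs in time polynomial in $L$ and $\log N$.

Each block $\mathcal B$ supplies a matched-filter output

$$z^{\mathcal B}_\ell=\frac1{|\mathcal B|}\sum_{f\in\mathcal B}\chi(f\ell/N)\frac{y_f}{d_{tr}(f)}=(G^{\mathcal B}h)_\ell+\eta^{\mathcal B}_\ell . \tag{4}$$

Here $\eta^{\mathcal B}$ is the noise contribution, and $G^{\mathcal B}_{\ell\ell'}=|\mathcal B|^{-1}\sum_{f\in\mathcal B}\chi(f(\ell-\ell')/N)$. The matrix $G^{\mathcal B}$ has unit diagonal.

## 5. MAIN RESULTS

For a family with $D$ blocks, put $t=\lfloor\theta D\rfloor$. For $u\in\mathbb C^L$, define the *leakage* $\mathrm{lk}_\ell(u)$ at tap $\ell$ to be the $(t+1)$-th largest of the $D$ numbers $|((G^{\mathcal B_i}-I)u)_\ell|$. It is the largest interference that remains at that tap once the $t$ worst blocks are ignored. The next lemma plays the role that the RIP plays in [1].

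**Lemma 5.1.** *Suppose that $L$ is sufficiently large in terms of $\delta$. Then $\mathcal F(K,\mu)$ has $D\le(\log\log L)^{O_\delta(1)}$ blocks, each of size at most $K\mu^{-2}L^{40\theta}$. Moreover, for every $u\in\mathbb C^L$ and every integer $1\le k\le K$,*

$$|\mathrm{lk}(u)|_{(k)}\le\frac{\mu\|u\|_1}{k}. \tag{5}$$

The estimator uses the constants

$$\tau=\nu\log^2L,\qquad \nu_1=\frac{\nu}{1-2\theta},\qquad \lambda_j=\nu+\nu_1\sqrt{\log(L^{1+2\theta}/j)}\quad(1\le j\le2L).$$

The *trimmed mean* of $D$ real numbers is their average after the $t$ largest and $t$ smallest are removed. For complex numbers it is applied separately to the real and imaginary parts.

---

**Procedure 2: Channel Estimation**

1. Let $\widetilde h$ minimize $\|v\|_1$ subject to $\|z^{\mathcal B}-G^{\mathcal B}v\|_\infty\le\tau$ for every auxiliary block $\mathcal B$. Set $\widetilde h=0$ if this program is infeasible.
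2. For each $\ell$, let $\bar z_\ell$ be the trimmed mean of $\big(z^{\mathcal B}-(G^{\mathcal B}-I)\widetilde h\big)_\ell$ over the principal blocks.
3. Let $z_\ell$ be the point nearest to $\bar z_\ell$ in the closed disc of radius $2\tau$ about $\widetilde h_\ell$.
4. Output the minimizer $\widehat h$ of $\frac12\|z-v\|_2^2+\sum_{j=1}^L\lambda_j|v|_{(j)}$.

---

Both optimization problems are convex and can be solved in polynomial time to any prescribed precision.

**Theorem 5.2.** *For each $\delta\in(0,1/2)$ there is $L_0(\delta)$ such that the following holds whenever $N\ge L\ge L_0(\delta)$, $1\le S\le L^{1-\delta}$ and $1\le\rho\le\sqrt L$. Procedure 1 selects*

$$|\mathcal P|\le\rho^2S\,L^\delta$$

*tones. Suppose that $h\in\mathbb C^L$ and an integer $1\le s\le2S$ satisfy*

$$\|h-h_{[s]}\|_1\le\frac{\rho s\log^2L}{\sqrt{\mathsf{SNR}}}. \tag{6}$$

*Then, with probability at least $1-L^{-\theta}$, the output of Procedure 2 obeys*

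$$\|\widehat h-h\|_2^2\le\|h-h_{[s]}\|_2^2+\Big(1+\frac\delta2\Big)\frac{s\log(L/s)}{\mathsf{SNR}}. \tag{7}$$

The proofs of Lemma 5.1 and Theorem 5.2 are in the appendix. Applying (7) to compressible channels gives our improvement of [1, Th. 5.2].

**Theorem 5.3.** *Let $\delta,N,L,S,\rho$ be as in Theorem 5.2, with $L_0(\delta)$ enlarged if necessary. Let $\alpha,B>0$ satisfy*

$$L^\delta\le S_0\le S,\qquad (L/S_0)^{(1-2\alpha)_+}\le\rho^2 .$$

*Then for every $h\in\mathcal H(\alpha,B)$, with probability at least $1-L^{-\theta}$,*

$$\|\widehat h-h\|_2^2\le(1+\delta)R_0 .$$

*In particular, if $L^\delta\le S_0\le L^{1-\delta}$, this error is achieved with $|\mathcal P|\le M_0L^\delta$ tones.*

*Proof.* Put

$$\Lambda=\log(L/S_0),\qquad\lambda=\nu\sqrt\Lambda,\qquad s_*=S_0\Lambda^{-1/(2\alpha+1)}. \tag{8}$$

Then $B=\lambda s_*^{\alpha+1/2}$ and $R_0=(1+\frac1{2\alpha})s_*\lambda^2$. Also $S_0/\log L\le s_*\le S_0$. Take $s=\lceil s_*\rceil\le2S$. We have

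$$\|h-h_{[s]}\|_1\le\lambda\sum_{j=s+1}^L(s/j)^{\alpha+1/2}\le\lambda s\,(L/s)^{(1/2-\alpha)_+}\log L .$$

Since $\lambda\le\nu\sqrt{\log L}$ and $(L/s)^{(1/2-\alpha)_+}\le\rho\sqrt{\log L}$, condition (6) holds. The two terms in (7) are controlled by

$$\|h-h_{[s]}\|_2^2\le\frac{B^2s^{-2\alpha}}{2\alpha}\le\frac{s_*\lambda^2}{2\alpha},$$

$$\nu^2s\log(L/s)\le\nu^2(s_*+1)(\Lambda+\log\log L)=(1+o(1))s_*\lambda^2 .$$

The $o(1)$ is uniform in $\alpha$ and $B$, because $s_*\ge L^\delta/\log L$ and $\Lambda\ge\delta\log L$. This proves the error bound. For the last assertion, take $S=S_0$ and $\rho^2=(L/S_0)^{(1-2\alpha)_+}$. ∎

The following converse, also proved in the appendix, shows that the constant in $R_0$ and the exponent of $M_0$ are both optimal.

**Theorem 5.4.** *Fix $\alpha>0$ and $\delta\in(0,1/2)$. Suppose that $L$ is sufficiently large in terms of $\alpha$ and $\delta$, and that $L^\delta\le S_0\le L^{1-\delta}$. Consider any pair $(\mathcal P,d_{tr})$ of energy $\mathcal E_{tr}$ and any estimator $\widehat h$.*

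*(a) For some $h\in\mathcal H(\alpha,B)$, we have $\|\widehat h-h\|_2^2\ge(1-\delta)R_0$ with probability at least $1-\delta$.*

*(b) If $|\mathcal P|\le M_0L^{-\delta}$, then for some $h\in\mathcal H(\alpha,B)$, we have $\|\widehat h-h\|_2^2\ge L^{\alpha\delta}R_0$ with probability at least $1/2$.*

We add three remarks. First, Procedures 1 and 2 do not use $\alpha$ or $B$. With $\rho=1$, a single design with at most $SL^\delta$ tones serves all classes with $\alpha\ge1/2$ and $L^\delta\le S_0\le S$.

Second, the bound of [1] exceeds $R_0$ by a factor of order $(\log L)^{1/(2\alpha+1)}$. That factor alone could be removed by balancing the usual Dantzig selector bound differently. The substance of Theorem 5.3 is the exact constant together with the pilot count.

Third, for $\alpha<1/2$ the factor $L^{1-2\alpha}$ in $M_0$ is unavoidable. The condition in [1, Th. 5.2] permits fewer tones than this when $N$ is polynomial in $L$, the polynomial degree is large, and $S_0$ is a small power of $L$. By Theorem 5.4(b), that statement needs an additional restriction in this range, where the bounds $Bj^{-\alpha-1/2}$ are not summable.

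## 6. DISCUSSION

Two features of the design are responsible for the exact constant.

The first is that the auxiliary blocks only have to locate the channel roughly. Step 1 may err by $2\tau$ on each tap, which is far above the noise level, so it needs only the fraction $\theta$ of the energy. It makes the $\ell_1$ norm of the residual small, and it limits the damage on the few taps where Step 2 fails.

The second is that there are very few principal blocks. The receiver does not know which blocks are contaminated at a given tap, and the analysis pays for this with a union bound over $4^D$ possibilities. This is harmless because $D=o(\log L)$. The algebraic condensers of [28] use a large power of $\log L$ seeds when their output size is close to $K$, which is too many for this argument.

The results have several limitations. The threshold $L_0(\delta)$ is extremely large, so we report no simulations and make no claim about present-day system sizes. The pilot powers are unequal. The guarantees hold with high probability, as in [1], and we do not bound the expected error.

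The failure probability can be reduced at the cost of the constant. For fixed $a\ge\theta$ and large $L$, replace $\theta$ by $a$ in $\lambda_j$ and in (15). The same proof then gives failure probability $L^{-a}$, with the last term of (7) replaced by $O((1+a)s\log L/\mathsf{SNR})$.

## 7. CONCLUSIONS

For long compressible channels whose effective sparsity lies between $L^\delta$ and $L^{1-\delta}$, deterministic pilots attain the minimax estimation error up to a factor arbitrarily close to one. They do so with a number of tones that is optimal up to an arbitrarily small power of $L$, and that number changes form at $\alpha=1/2$. It remains to be seen whether the exact constant can be kept with only polylogarithmic pilot overhead, or with a construction that is useful at moderate $L$.

## 8. APPENDIX

In Sections 8.2 and 8.3, $L$ is large in terms of $\delta$, and all asymptotic estimates are uniform in the other parameters.

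### 8.1. Proof of Lemma 3.3

Write $\varepsilon=\log_p2$. Choose the prime $p$ so large that

$$4+\log p\le p^\theta,\qquad 2\varepsilon+\log_p\big(e(1+\log_2p)\big)\le\theta/16 .$$

**Step 1: halving the length.** We use shifts to construct linear maps, as in the dimension expanders of [23]. For $m\ge2$, let $\mathcal S\subset\{0,\dots,m-1\}$ be a multiset of size $O_\theta(\log m)$ with

$$\Big|\frac1{|\mathcal S|}\sum_{c\in\mathcal S}\chi(kc/m)\Big|\le\varepsilon\qquad(0<k<m).$$

Such a multiset exists by Hoeffding's inequality and a union bound. Exhaustive search finds one in time $m^{O(\log m)}$.

For an integer $c$, define $T_c:\mathbb F_p^m\to\mathbb F_p^m$ by $(T_cx)_j=x_{j+c}$, where entries with indices outside $\{1,\dots,m\}$ are zero. Let $\mathcal A_m$ consist of the following maps from $\mathbb F_p^{2m}$ to $\mathbb F_p^m$:

$$(x,x')\mapsto x',\qquad (x,x')\mapsto x+aT_cx'\quad\big(a\in\mathbb F_p,\ c\in\mathcal S\cup(\mathcal S-m)\big).$$

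*Claim.* Let $\theta\le\beta\le1-\theta$ and $U\subset\mathbb F_p^{2m}$. If $|\pi U|\le p^{\beta m}$ for all $\pi\in\mathcal A_m$, then $|U|\le p^{2m(\beta-\theta/16)}$.

We may assume that $U$ is nonempty. We first regularize its branching, as is customary in discretized sum-product arguments [29]. Let $A$ be the projection of $U$ to the first half. Taking $a=0$ shows that $|A|\le p^{\beta m}$. For $x\in A$, let $N_j(x)$ count the elements of $A$ that share their first $j$ entries with $x$. Put

$$i_j(x)=\big\lfloor\log_2\big(N_{j-1}(x)/N_j(x)\big)\big\rfloor,\qquad1\le j\le m.$$

These nonnegative integers sum to at most $\log_2|A|$. The profile $(i_j(x))_j$ therefore takes at most $(e(1+\log_2p))^m$ values. Define profiles for the second half in the same way. There is a subset $U'\subset U$ on which both profiles are constant, with

$$|U'|\ge|U|\,\big(e(1+\log_2p)\big)^{-2m}. \tag{9}$$

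For points of $U'$ with given $x_1,\dots,x_{j-1}$, every possible value of $x_j$ has $N_j>N_{j-1}/2^{i_j+1}$. Hence $x_j$ takes at most $p^{g_j}$ values, where $g_j=\min\{1,\varepsilon(i_j+1)\}$. Define $g'_j$ likewise for $x'$. Then

$$\sum_jg_j\le(\beta+\varepsilon)m,\qquad\sum_jg'_j\le(\beta+\varepsilon)m .$$

Let $(X,X')$ be uniform on $U'$, and let $H$ denote entropy in base $p$. For a map of $\mathcal A_m$ of the second kind, put $Z=X+aT_cX'$. Then

$$\log_p|U'|=H(Z)+H(X,X'\mid Z)\le\beta m+H(X,X'\mid Z).$$

Expand the last term by the chain rule, revealing the pairs $(X_j,X'_{j+c})$ in increasing order of $j\in\mathbb Z$. There are three kinds of term.

- If only $j$ is in range, then $X_j=Z_j$ and the term vanishes.
- If only $j+c$ is in range, the term is at most $g'_{j+c}$.
- If both are in range, the earlier pairs confine the current pair to a set $\Omega\subset\mathbb F_p^2$ with $|\Omega|\le p^{g_j+g'_{j+c}}$. This set does not depend on $a$. The term is at most $\mathbb E\log_p\#\{(v,v')\in\Omega:v+av'=Z_j\}$.

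Two distinct points give the same value of $v+av'$ for at most one $a$. By Jensen's inequality, a term of the third kind, averaged over $a$, is at most

$$\log_p(1+|\Omega|/p)\le\varepsilon+(g_j+g'_{j+c}-1)_+\le\varepsilon+g_jg'_{j+c}.$$

For $c\in\mathcal S$, each entry of $X'$ is unpaired for exactly one of the shifts $c$ and $c-m$. Averaging over $a$ and over these two shifts gives

$$\log_p|U'|\le\beta m+\frac12\sum_jg'_j+\frac12\sum_jg_jg'_{j+c\bmod m}+\varepsilon m .$$

By Fourier expansion on $\mathbb Z_m$ and the Cauchy–Schwarz inequality, the average of $\sum_jg_jg'_{j+c\bmod m}$ over $c\in\mathcal S$ is at most

$$\frac1m\Big(\sum_jg_j\Big)\Big(\sum_jg'_j\Big)+\varepsilon\|g\|_2\|g'\|_2\le(\beta^2+4\varepsilon)m .$$

Together with (9) and the choice of $p$, this yields

$$\frac{\log_p|U|}{2m}\le\frac{3\beta+\beta^2}4+\frac\theta{16}=\beta-\frac{\beta(1-\beta)}4+\frac\theta{16}\le\beta-\frac\theta{16},$$

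since $\beta(1-\beta)\ge\theta/2$. The claim follows.

Put $r=\lceil16/\theta\rceil$ and $b=n/2^r\le\theta n$. Let $\mathcal C$ be the family of maps $\mathbb F_p^n\to\mathbb F_p^b$ obtained by composing one map from each of $\mathcal A_{n/2},\dots,\mathcal A_b$. Then $|\mathcal C|\le(\log n)^{O_\theta(1)}$. Apply the claim $r$ times, starting at the output with $\beta=1-\theta$ and replacing $\beta$ by $\max\{\theta,\beta-\theta/16\}$ each time. For $U\subset\mathbb F_p^n$, this gives

$$|\pi U|\le p^{(1-\theta)b}\ \text{ for all }\pi\in\mathcal C\quad\Longrightarrow\quad|U|\le p^{\theta n}. \tag{10}$$

**Step 2: concatenation.** Regard each $j$-tuple in $\mathcal C^j$ as a map into $\mathbb F_p^{jb}$. We show that every nonempty $U\subset\mathbb F_p^n$ satisfies

$$\sum_{\pi\in\mathcal C^j}|\pi U|\ge2^{-j}\min\big\{|U|p^{-\theta n},\ p^{(1-\theta)jb}\big\}. \tag{11}$$

This is immediate if $j=0$ or $|U|\le2p^{\theta n}$. Otherwise we use induction on $j$.

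Call a fiber in $U$ of a map $\pi\in\mathcal C$ *light* if it has fewer than $|U|p^{-(1-\theta)b}$ points. Each $\pi$ has at most $p^{(1-\theta)b}$ fibers that are not light. By (10), at most $p^{\theta n}<|U|/2$ points lie in no light fiber of any $\pi$. So the sizes of the light fibers, summed over all $\pi$, total at least $|U|/2$.

For a nonempty light fiber $F$, the induction hypothesis gives

$$\sum_{\pi'\in\mathcal C^{j-1}}|\pi'F|\ge2^{1-j}|F|\min\big\{p^{-\theta n},\ p^{(1-\theta)jb}/|U|\big\}.$$

Also, $|(\pi,\pi')U|$ is the sum of $|\pi'F|$ over the fibers $F$ of $\pi$. Summing over the light fibers proves (11).

Now let $n_1=jb$ be the least multiple of $b$ with $n_1\ge\log_pK+6\theta n$. Then

$$n_1\le\log_pK+7\theta n\le2n,\qquad j\le2^{r+1}.$$

List $\mathcal C^j$ as $\pi_1,\dots,\pi_R$, where $R\le(\log n)^{O_\theta(1)}$.

**Step 3: merging.** We use the curve merger [24, 25], with a rank count in the manner of [26]. Let $q$ be the least power of $p$ with $q\ge(8R/\theta)^{1/\theta}$. Embed $\mathbb F_p^{n_1}$ linearly in $\mathbb F_q^m$, where now $m=\lceil n_1/\log_pq\rceil$.

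Choose distinct $\zeta_1,\dots,\zeta_R\in\mathbb F_q$. For each $x$, let $\zeta\mapsto\Pi_\zeta x$ be the curve of degree less than $R$ that takes the value $\pi_ix$ at $\zeta_i$. This defines $D=q\le(\log n)^{O_\theta(1)}$ maps $\Pi_\zeta$, all linear over $\mathbb F_p$. For large $n$, their common codomain has size $q^m\le qp^{n_1}\le Kp^{8\theta n}$.

Let $|W_\zeta|\le k\le K$ for every $\zeta$. Let $U$ be the set of $x$ with $\Pi_\zeta x\in W_\zeta$ for more than $\theta q$ values of $\zeta$, and assume that $U$ is nonempty. Put

$$W=\bigcup_\zeta W_\zeta,\qquad Y=\bigcup_i\pi_iU,\qquad d=\lceil\theta q/R\rceil .$$

Let $V$ be the space of polynomials over $\mathbb F_q$ in $m$ variables whose individual degrees are all less than $d$. Vanishing with multiplicity at least $m$ at every point of $W$ imposes at most $\binom{2m-1}{m}|W|\le4^mqk$ linear conditions on $V$.

Suppose that $F\in V$ meets these conditions and that $x\in U$. The univariate polynomial $F(\Pi_\zeta x)$ has degree at most $m(d-1)(R-1)\le m\theta q$. It has more than $\theta q$ zeros of multiplicity at least $m$, so it is identically zero. Hence $F$ vanishes on $Y$. The restriction map $V\to\mathbb F_q^Y$ therefore has rank at most $4^mqk$.

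Every function on $Y$ is given by a polynomial with individual degrees less than $q$. These polynomials lie in the sum of $\lceil q/d\rceil^m$ monomial multiples of $V$. Since $\lceil q/d\rceil\le2R/\theta$,

$$|Y|\le(8R/\theta)^mqk\le q^{\theta m}qk\le q^2p^{2\theta n}k .$$

The left side of (11) is at most $R|Y|$, and $2^jRq^2\le p^{\theta n}$ for large $n$. Thus

$$\min\big\{|U|p^{-\theta n},\ p^{(1-\theta)n_1}\big\}\le p^{3\theta n}k .$$

The second entry is at least $p^{n_1-2\theta n}\ge Kp^{4\theta n}$, which exceeds the right side. We conclude that $|U|\le p^{4\theta n}k$. ∎

### 8.2. Proof of Lemma 5.1

For large $L$ we have $p^n\le L^2$, which gives the bound on $D$. Put $\mu_0=\mu p^{-5\theta n}$. Bertrand's postulate gives $Q\le2L^\theta/\mu_0$, so

$$|\mathcal B_i|=p^{n'}Q^2\le4K\mu^{-2}L^{2\theta}p^{18\theta n}\le K\mu^{-2}L^{40\theta}.$$

**Digit expansion.** Put $x_\ell=N_0\ell/N\in[0,1)$. Since $1/(2L)\le N_0/N\le1/L$, these points are separated by at least $1/(2L)$ modulo one.

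Let $P$ be any prime and $m\ge1$. For taps $\ell,\ell'$, expand in the characters of $\mathbb F_P^m$:

$$\chi\big((x_\ell-x_{\ell'})\mathrm{val}_P(a)\big)=\sum_{c\in\mathbb F_P^m}\Phi_{\ell\ell'}(c)\,\chi(c\cdot a/P).$$

The left side is a product over the digits of $a$. Hence

$$\Phi_{\ell\ell'}(c)=\prod_{i=0}^{m-1}\phi\big(P^i(x_\ell-x_{\ell'})-c_i/P\big),\qquad\phi(x)=\frac1P\sum_{j=0}^{P-1}\chi(jx).$$

The geometric sum satisfies $|\phi(x)|\le\min\{1,\,(2P\operatorname{dist}(x,\mathbb Z))^{-1}\}$.

Let $c(\ell)\in\mathbb F_P^m$ list the first $m$ base-$P$ digits of $x_\ell$ after the radix point. Modulo one, $P^i(x_\ell-x_{\ell'})$ is within $1/P$ of $(c(\ell)_i-c(\ell')_i)/P$. It follows that

$$|\Phi_{\ell\ell'}(c)|\le\kappa\big(c(\ell)-c(\ell')-c\big),\qquad\sum_c\kappa(c)\le(4+\log P)^m. \tag{12}$$

Here $\kappa(c)=\prod_i\kappa_1(c_i)$. With $\langle j\rangle=\operatorname{dist}(j,P\mathbb Z)$, we set $\kappa_1(j)=1$ if $\langle j\rangle\le1$, and $\kappa_1(j)=1/(2\langle j\rangle-2)$ otherwise.

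For any linear map $\Pi$ on $\mathbb F_P^m$, orthogonality of characters gives

$$\operatorname*{avg}_v\ \chi\big((x_\ell-x_{\ell'})\mathrm{val}_P(\Pi^Tv)\big)=\sum_{c\in\ker\Pi}\Phi_{\ell\ell'}(c). \tag{13}$$

**The offsets.** Take $P=Q$, $m=n_0$ and $\ell\ne\ell'$. Apply (13) to the maps $c\mapsto\sum_ic_i\zeta^i$ and average over $\zeta\in\mathbb F_Q$. A nonzero $c$ lies in fewer than $n_0$ of these kernels. The coefficient at zero is a geometric average, with

$$|\Phi_{\ell\ell'}(0)|=\Big|Q^{-n_0}\sum_{0\le j<Q^{n_0}}\chi\big(j(x_\ell-x_{\ell'})\big)\Big|\le LQ^{-n_0}\le1/Q .$$

Since $\log Q=O(\log L)$, it follows that

$$\Big|\operatorname*{avg}_{f\in\mathcal X}\chi\big(f(\ell-\ell')/N\big)\Big|\le\frac{1+n_0(4+\log Q)^{n_0}}Q\le\frac{L^\theta}Q\le\mu_0 .$$

**The blocks.** Now take $P=p$ and $m=n$. The map $\ell\mapsto c(\ell)$ is injective because $p^n\ge2L$. Define

$$\kappa^{(i)}(v)=\sum_{c:\,\Pi_ic=v}\kappa(c),\qquad v\in\mathbb F_p^{n'}.$$

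By (12) and the choice of $p$, its total mass is at most $p^{\theta n}$. By (3), the entry $G^{\mathcal B_i}_{\ell\ell'}$ is the product of the average over $\mathcal X$ and the average in (13). Therefore

$$|((G^{\mathcal B_i}-I)u)_\ell|\le E_i(\Pi_ic(\ell)),\qquad E_i(v)=\mu_0\sum_{\ell'}|u_{\ell'}|\,\kappa^{(i)}\big(v-\Pi_ic(\ell')\big).$$

We may assume that $u\ne0$. Since $\sum_vE_i(v)\le\mu p^{-4\theta n}\|u\|_1$, the set

$$W_i=\{v:\ E_i(v)>\mu\|u\|_1/k\}$$

has fewer than $kp^{-4\theta n}$ elements. If $\mathrm{lk}_\ell(u)>\mu\|u\|_1/k$, then $\Pi_ic(\ell)\in W_i$ for more than $\theta D$ indices $i$. By Definition 3.2, there are at most $p^{4\theta n}\max_i|W_i|<k$ such taps. This is (5). ∎

### 8.3. Proof of Theorem 5.2

There are $O(\log L)$ families, and each has $K\mu^{-2}\le\rho^2S\log^{14}L$. Lemma 5.1 gives $|\mathcal P|\le\rho^2SL^{41\theta}\le\rho^2SL^\delta$.

Let $T$ be the set of $s$ taps retained in $h_{[s]}$.

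**Step 1: the noise.** The noise in $y_f/d_{tr}(f)$ has variance $\nu^2/\omega(f)$. Consider a family of total weight $\omega_0$ with blocks $\mathcal B_1,\dots,\mathcal B_D$. Let $b_i(f)$ be the relative frequency of $f$ in $\mathcal B_i$, so that $\omega(f)\ge(\omega_0/D)\sum_ib_i(f)$.

For complex numbers $c_i$, the variable $\sum_ic_i\eta_\ell^{\mathcal B_i}$ is a circular Gaussian. By the Cauchy–Schwarz inequality, its variance is

$$\nu^2\sum_f\frac{|\sum_ic_ib_i(f)|^2}{\omega(f)}\le\nu^2\sum_f\frac{\big(\sum_i|c_i|^2b_i(f)\big)\big(\sum_ib_i(f)\big)}{\omega(f)}\le\frac{\nu^2D}{\omega_0}\sum_i|c_i|^2. \tag{14}$$

This bound does not require the blocks to be disjoint.

For an auxiliary block, (14) shows that $\eta^{\mathcal B}_\ell$ has variance at most $\nu^2\log^2L$. Hence, except with probability $L^{1+o(1)}e^{-\log^2L}$, every auxiliary block satisfies $\|\eta^{\mathcal B}\|_\infty\le\tau$.

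From now on, $D$, $t$ and $\mathcal B_i$ refer to the principal family. For $I,I'\subset\{1,\dots,D\}$ of size $D-2t$, consider the Gaussian vector

$$V_{\ell,I,I'}=\Big(\operatorname*{avg}_{i\in I}\operatorname{Re}\eta_\ell^{\mathcal B_i},\ \operatorname*{avg}_{i\in I'}\operatorname{Im}\eta_\ell^{\mathcal B_i}\Big)\in\mathbb R^2 .$$

Its component along any unit vector has the form $\operatorname{Re}\sum_ic_i\eta_\ell^{\mathcal B_i}$ with $\sum_i|c_i|^2=1/(D-2t)$. By (14), that component has variance at most $\nu_1^2/2$. Thus $\Pr(\|V_{\ell,I,I'}\|_2>x)\le e^{-x^2/\nu_1^2}$.

Put $\xi_\ell=\max_{I,I'}\|V_{\ell,I,I'}\|_2$, which depends only on the noise. With $\Gamma=4^D=L^{o(1)}$,

$$\Pr(\xi_\ell>x)\le\Gamma e^{-x^2/\nu_1^2}.$$

We claim that, except with probability $L^{-3\theta/2+o(1)}$,

$$|\xi|_{(i)}+\nu\le\lambda_{2i}\quad(1\le i\le L),\qquad\sum_{\ell\in T}\xi_\ell^2\le3\theta\nu_1^2s\log L. \tag{15}$$

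For the first assertion, apply Markov's inequality to the number of large entries of $\xi$:

$$\Pr\Big(|\xi|_{(i)}>\nu_1\sqrt{\log(L^{1+2\theta}/(4i))}\Big)\le4\Gamma L^{-2\theta}.$$

Take a union bound over the powers of two. For general $i$, use the power of two $i'$ with $i'\le i<2i'$, and note that $4i'>2i$.

For the second assertion, integrating the tail bound gives $\mathbb E\exp(\xi_\ell^2/(2\nu_1^2))\le1+\Gamma$. By convexity, the same bound holds with $\xi_\ell^2$ replaced by its average over $T$. Markov's inequality then gives failure probability at most $(1+\Gamma)L^{-3\theta/2}$.

With probability at least $1-L^{-\theta}$, both (15) and the auxiliary noise bound hold. The rest of the proof is deterministic on this event.

**Step 2: the preliminary estimate.** Put $u=h-\widetilde h$. The true channel is feasible in Step 1 of Procedure 2. Hence $\|\widetilde h\|_1\le\|h\|_1$, and $\|G^{\mathcal B}u\|_\infty\le2\tau$ for every auxiliary block.

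For each auxiliary family, it follows that $|u_\ell|\le2\tau+\mathrm{lk}_\ell(u)$ for all $\ell$. Applying (5) with $k=K$ gives $|u|_{(K)}\le2\tau+\|u\|_1/\sqrt{KM}$. For $k\le M$, round $k$ down to a power of two. For $k>M$, use $|u|_{(k)}\le\|u\|_1/k$. In either case,

$$|u|_{(k)}\le2\tau+\|u\|_1\sqrt{\frac2{kM}}\qquad(1\le k\le L). \tag{16}$$

Summing over $k\le s$ and using $s/M\le2\log^{-6}L$, we get $\|u_T\|_1\le2s\tau+\|u\|_1/4$. The inequality $\|\widetilde h\|_1\le\|h\|_1$ gives

$$\|u\|_1\le2\|u_T\|_1+2\|h-h_{[s]}\|_1 .$$

By (6), the last term is at most $2\rho s\tau$. Combining these bounds, and then using (16) again, we obtain

$$\|u\|_1\le12\rho s\tau,\qquad\sum_\ell(|u_\ell|-2\tau)_+^2\le\frac{2(1+\log L)\|u\|_1^2}M\le s\nu^2. \tag{17}$$

**Step 3: the trimmed mean.** The numbers averaged at tap $\ell$ are

$$h_\ell+\eta^{\mathcal B_i}_\ell+((G^{\mathcal B_i}-I)u)_\ell,\qquad1\le i\le D.$$

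Suppose that two lists of $D$ real numbers differ by at most $c$ in all but $t$ positions. For $t<i\le D-t$, the $i$-th smallest entry of the first list is at most $c$ plus the $(i+t)$-th smallest entry of the second. The trimmed mean of the first list is thus at most $c$ plus the mean of the $D-2t$ largest entries of the second. A symmetric lower bound also holds. Applying this to the real and imaginary parts gives

$$|\bar z_\ell-h_\ell|\le\xi_\ell+\sqrt2\,\mathrm{lk}_\ell(u),$$

where the leakage is that of the principal family.

Take $k=\lceil s/\log^4L\rceil\le S$ in (5). By (17),

$$|\mathrm{lk}(u)|_{(k)}\le\frac{12\rho s\tau}{k\rho\log^7L}\le\frac{12\nu}{\log L}\le\frac\nu{\sqrt2}.$$

Thus $|\bar z_\ell-h_\ell|\le\xi_\ell+\nu$ outside a set $E$ with $|E|\le k-1<s/\log^4L$.

The disc in Step 3 of Procedure 2 has diameter $4\tau$, and its distance from $h_\ell$ is $(|u_\ell|-2\tau)_+$. Projection onto it is nonexpansive. Comparing the projections of $\bar z_\ell$ and $h_\ell$ gives

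$$|z_\ell-h_\ell|\le\min\{|\bar z_\ell-h_\ell|,\,4\tau\}+(|u_\ell|-2\tau)_+ .$$

Since $16\tau^2|E|\le16s\nu^2$, it follows from (17) that we can write

$$z-h=\Delta+\Delta',\qquad|\Delta_\ell|\le\xi_\ell+\nu\ \text{ for all }\ell,\qquad\|\Delta'\|_2\le5\nu\sqrt s. \tag{18}$$

**Step 4: thresholding.** Let $J(v)=\sum_j\lambda_j|v|_{(j)}$. Define $\gamma\in\mathbb C^L$ as follows.

- At the tap of $T$ holding the $j$-th largest entry of $h$, let $\gamma_\ell$ have modulus $\lambda_j$ and the phase of $h_\ell$. Any phase will do if $h_\ell=0$.
- At the tap outside $T$ holding the $i$-th largest entry of $\Delta_{T^c}$, let $\gamma_\ell$ be $\Delta_\ell$ with its modulus clipped at $\lambda_{s+i}$.

The rearrangement inequality gives $\operatorname{Re}\langle\gamma,v\rangle\le J(v)$ for all $v$, with equality at $v=h_{[s]}$. Hence $\gamma\in\partial J(h_{[s]})$.

By (15) and (18), the tap of rank $i$ outside $T$ has $|\Delta_\ell-\gamma_\ell|\le(\lambda_{2i}-\lambda_{s+i})_+$. This vanishes for $i\ge s$. For $i<s$, it is at most $\lambda_{2i}-\lambda_{2s}\le\nu_1\sqrt{\log(s/i)}$. Using $\sum_{i\le s}\log(s/i)\le s$, we find

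$$\|(\Delta-\gamma)_{T^c}\|_2\le\nu_1\sqrt s,\qquad\|\Delta_T\|_2\le\nu\sqrt s+\nu_1\sqrt{3\theta s\log L},$$

$$\|\gamma_T\|_2\le\nu\sqrt s+\nu_1\sqrt{s\big(\log(L/s)+1+2\theta\log L\big)} .$$

Adding these bounds to the bound on $\|\Delta'\|_2$ gives

$$\|z-h-\gamma\|_2\le\nu_1\sqrt s\,\Big(9+\sqrt{\log(L/s)+2\theta\log L}+\sqrt{3\theta\log L}\Big).$$

We have $\log L\le(2/\delta)\log(L/s)$ and $\theta=\delta^3/1000$. So for large $L$ the right side is at most $(1+\delta/10)\,\nu\sqrt{s\log(L/s)}$. Lemma 3.1 with $v^0=h_{[s]}$ now proves (7). ∎

### 8.4. Proof of Theorem 5.4

**Part (a).** We use the classical prior with one spike in each of many groups (cf. [13]). Keep the notation (8), and put $\epsilon=\delta/6$. For a constant $A\ge1$, let $m=\lceil As_*\rceil$ and

$$a_j=(1-\epsilon)\min\{\lambda,\ Bj^{-\alpha-1/2}\},\qquad1\le j\le m.$$

Comparison with an integral gives

$$\sum_ja_j^2\ge(1-\epsilon)^2\lambda^2\Big(s_*-1+\frac{s_*(1-A^{-2\alpha})}{2\alpha}\Big)\ge(1-\epsilon)^3R_0, \tag{19}$$

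provided that $A=A(\alpha,\delta)$ and $L$ are large enough.

Since $s_*=o(S_0)$, we can choose $m$ disjoint groups of $\lfloor L/m\rfloor\ge e^\Lambda$ taps each. Independently in each group $j$, put the value $a_j$ at a uniformly random tap. Set all other taps to zero. Every resulting channel belongs to $\mathcal H(\alpha,B)$.

Say that the estimator *succeeds* on group $j$ if its $\ell_2$ error on that group is at most $(1-\epsilon)a_j$. Fix $j$ and condition on the other groups. Let $P_i$ be the law of the observation when the spike is at tap $i$, and let $E_i$ be the corresponding success event. Let $P_\emptyset$ be the law with no spike in this group.

On $E_i$, we have $|\widehat h_i|\ge\epsilon a_j$, and the restriction of $\widehat h$ to the group has norm at most $2a_j$. Hence at most $4/\epsilon^2$ of the events $E_i$ occur simultaneously.

The columns of $\Psi$ have unit norm. So under $P_i$, the variable $\log(dP_i/dP_\emptyset)$ is Gaussian with mean $a_j^2/\nu^2\le(1-\epsilon)\Lambda$ and variance $2a_j^2/\nu^2\le2\Lambda$. By Chebyshev's inequality, it exceeds $(1-\epsilon/2)\Lambda$ with probability at most $8/(\epsilon^2\Lambda)$. Therefore

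$$\operatorname*{avg}_iP_i(E_i)\le\frac8{\epsilon^2\Lambda}+e^{(1-\epsilon/2)\Lambda}\operatorname*{avg}_iP_\emptyset(E_i)\le\frac8{\epsilon^2\Lambda}+\frac{4e^{-\epsilon\Lambda/2}}{\epsilon^2}=o(1),$$

uniformly in $j$.

By Markov's inequality, with probability $1-o(1)$ the successful groups carry at most the fraction $\epsilon$ of $\sum_ja_j^2$. On that event, (19) gives

$$\|\widehat h-h\|_2^2\ge(1-\epsilon)^3\sum_ja_j^2\ge(1-\epsilon)^6R_0\ge(1-\delta)R_0 .$$

This probability is an average over the prior, so some fixed channel attains at least the same probability.

**Part (b).** We use a projection argument of the kind familiar from Gelfand widths [30, Ch. 10]. Let $m=|\mathcal P|$, so that $m\le L^{1-\delta}\le L/2$. Put $k=2m$ if $\alpha\ge1/2$, and $k=L$ otherwise.

Restrict $\Psi$ to its first $k$ columns, and let $P$ be the orthogonal projection of $\mathbb C^k$ onto the orthogonal complement of the kernel. Since $\operatorname{tr}P\le m$, some coordinate vector $e_\ell$ has $\|Pe_\ell\|_2^2\le m/k$. The vector $v=e_\ell-Pe_\ell$ lies in the kernel and satisfies

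$$\tfrac12\le\|v\|_2^2\le1,\qquad|v|_{(j)}^2\le\frac m{k(j-1)}\le\frac{2m}{kj}\quad(2\le j\le k).$$

The assumptions $m\le M_0L^{-\delta}$ and $S_0\ge L^\delta$ give, for either choice of $k$,

$$\max_j\ j^{2\alpha+1}|v|_{(j)}^2\le\max\{1,\ 2mk^{2\alpha-1}\}\le C_\alpha S_0^{2\alpha}L^{-2\alpha\delta},$$

where $C_\alpha=\max\{2,4^\alpha\}$. A multiple $h$ of $v$, padded with zeros, therefore lies in $\mathcal H(\alpha,B)$ and satisfies

$$\Psi h=0,\qquad\|h\|_2^2\ge\frac{B^2S_0^{-2\alpha}L^{2\alpha\delta}}{2C_\alpha}.$$

Since $R_0\le(1+\frac1{2\alpha})B^2S_0^{-2\alpha}\log L$, we have $\|h\|_2^2\ge L^{\alpha\delta}R_0$ for large $L$.

The channels $h$ and $-h$ produce identically distributed observations, and every estimate is at distance at least $\|h\|_2$ from one of them. For one of the two channels, this happens with probability at least $1/2$. ∎

## 9. REFERENCES

[1] L. Applebaum, W. U. Bajwa, A. R. Calderbank, J. Haupt, and R. Nowak, "Deterministic pilot sequences for sparse channel estimation in OFDM systems," in *Proc. Int. Conf. Digital Signal Processing*, 2011.

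[2] R. Negi and J. Cioffi, "Pilot tone selection for channel estimation in a mobile OFDM system," *IEEE Trans. Consumer Electron.*, vol. 44, 1998.

[3] W. U. Bajwa, J. Haupt, A. M. Sayeed, and R. Nowak, "Compressed channel sensing: A new approach to estimating sparse multipath channels," *Proc. IEEE*, vol. 98, 2010.

[4] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when p is much larger than n," *Ann. Statist.*, vol. 35, 2007.

[5] P. Pakrooh, A. Amini, and F. Marvasti, "OFDM pilot allocation for sparse channel estimation," arXiv:1106.4507, 2011.

[6] Y. Li and V. Nakos, "Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee," arXiv:1903.00995, 2019.

[7] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[8] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

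[9] M. Cheraghchi and P. Indyk, "Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform," arXiv:1504.07648, 2015.

[10] Y. de Castro, "Optimal designs for Lasso and Dantzig selector using expander codes," arXiv:1010.2457, 2010.

[11] I. M. Johnstone, "Minimax Bayes, asymptotic minimax and sparse wavelet priors," in *Statistical Decision Theory and Related Topics V*, Springer, 1994.

[12] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone, "Adapting to unknown sparsity by controlling the false discovery rate," *Ann. Statist.*, vol. 34, 2006.

[13] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[14] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344, 2024.

[15] D. Donoho, I. Johnstone, A. Maleki, and A. Montanari, "Compressed sensing over $\ell_p$-balls: Minimax mean square error," arXiv:1103.1943, 2011.

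[16] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin, "One sketch for all: Fast algorithms for compressed sensing," in *Proc. ACM STOC*, 2007.

[17] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[18] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. Roy. Statist. Soc. B*, vol. 76, 2014.

[19] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE—adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, vol. 9, 2015.

[20] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[21] X. Li and Y. Zhong, "Explicit directional affine extractors and improved hardness for linear branching programs," arXiv:2304.11495, 2023.

[22] X. Li, "Asymptotically optimal two source extractors for arbitrary constant entropy rate," arXiv:2611.32086, 2026.

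[23] Z. Dvir and A. Shpilka, "Towards dimension expanders over finite fields," *Combinatorica*, vol. 31, 2011.

[24] Z. Dvir and A. Wigderson, "Kakeya sets, new mergers, and old extractors," *SIAM J. Comput.*, vol. 40, 2011.

[25] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, vol. 42, 2013.

[26] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, 2015.

[27] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost k-wise independent random variables," *Random Structures Algorithms*, vol. 3, 1992.

[28] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[29] J. Bourgain, "The discretized sum-product and projection theorems," *J. Anal. Math.*, vol. 112, 2010.

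[30] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
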